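# Jamming Allocation against Remote State Estimation in Heterogeneous Multi-Systems: Uniform Guarantees and the Worst-Case Relaxation Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker jams at most $N$ of $M$ independent memoryless channels at each time, in order to maximize the average error of a remote estimator. Each error is assumed to have a finite mean under permanent attack. Ren, Wu, Dey and Shi stated, on the basis of Whittle's conjecture, that an index-based policy is asymptotically optimal. We show that for every $N<M$ there are instances on which that policy earns an arbitrarily small fraction of the optimal reward. We then construct a rank-based policy that earns at least the fraction $\max\{1/2,\,1-0.8/\sqrt N\}$ on every instance. If jamming reduces each delivery probability to at most $\bar r$ times its normal value, the relative loss is at most $3\bar r\ln(1+1/\sqrt{\bar rN})$. For all $N$ and $\bar r$, this bound is within a factor of $12$ of the worst-case relative gap between the optimal reward and Whittle's relaxation. If the delivery probabilities under attack are at most $\bar\varepsilon$, a second version of the policy loses $O(\sqrt{\bar\varepsilon/N}+N^{-2/3})$. All constants are absolute.

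## 1 Introduction

*Motivations and backgrounds.* Remote estimators that receive data over wireless links are exposed to denial of service (DoS) attacks. To assess this risk, one needs to know how much damage a jammer of limited capacity can cause. Ren, Wu, Dey and Shi [1] studied this question for $M$ independent systems and an attacker who can jam $N$ channels at a time. The state space of the resulting Markov decision process grows exponentially with $M$, so they proposed Whittle's index policy [2].

Theorem 3 of [1] states that this policy is asymptotically optimal as $M,N\to\infty$. The argument verifies indexability and then invokes Whittle's conjecture. It leaves the global attractor condition of [3] unchecked, gives no rate, and places no restriction on how the systems vary with $M$. This paper asks what can be guaranteed for arbitrary systems and finite $N$.

*Related works and contributions.* The problem is a restless bandit. With finitely many types of arms, priority policies are asymptotically optimal under a global attractor condition [3, 4]. With identical arms, gaps per arm smaller than $M^{-1/2}$ are known under nondegeneracy and stability conditions [5, 6]. For fully heterogeneous arms, Zhang, Hong and Wang [7] obtain a gap of $O(M^{-1/2})$ per arm, and Narasimha and Gast [8] obtain the same order up to a planning error. Both assume finite state spaces, bounded rewards and a budget proportional to $M$, and their constants depend on mixing properties. In the present problem the rewards are unbounded, and a strongly jammed channel mixes slowly. Constant-factor guarantees for other classes of restless bandits appear in [9].

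The closest method is the stationary contention resolution of Aminian, Niazadeh and Nuti [10]. They preserve a distribution on feasible sets by Gibbs-type updates. With a maximum-entropy distribution they obtain Erlang's constant for a cardinality constraint, also under overload. We borrow both ideas, and our estimate (15) is essentially theirs. Product-form distributions are also classical in loss networks [11]. In [10] the requests are exogenous, whereas here the value of attacking a channel depends on earlier attacks. Our new ingredients are a rank update that handles this dependence, curvature estimates for the single-system reward, and matching lower bounds.

The contributions are the following.

1. Every distribution of the attacked set with downward-closed support is realized by an explicit policy. Each system earns at least its relaxed reward at its conditional attack probability, averaged over the other channels (Theorem 1).
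2. Two choices of the distribution give guarantees for all $M$ and $N$ that involve no plant parameter and no mixing time. They imply asymptotic optimality uniformly over all instances as $N\to\infty$, and also for fixed $N$ as $\bar r\to0$ (Theorem 2).
3. The worst-case gap of Whittle's relaxation is determined up to an absolute constant, jointly in $N$ and $\bar r$ (Theorem 3).
4. The index-based policy has no positive worst-case guarantee for any $N<M$ (Theorem 4).

Section 2 describes the model and Section 3 states the results. Section 4 evaluates the bounds, and Section 5 concludes. The proofs are in the Appendices.

*Notation.* $\mathbb N=\{0,1,\dots\}$, $x^+=\max\{x,0\}$ and $0^0=1$. The spectral radius of $A$ is $|A|$, and the $i$-th entry of a vector $\eta$ is $\eta_{[i]}$. Erlang's loss function is
$$B(N,a)=\frac{a^N/N!}{\sum_{n=0}^N a^n/n!}.$$

## 2 Problem Formulation

### 2.1 Remote Estimation over Lossy Channels

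We use the model of [1]. There are $M$ independent systems
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+\omega^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+\upsilon^{(i)}_k,$$
driven by white Gaussian noises with covariances $Q_i\succeq0$ and $R_i\succ0$. We assume that $|A_i|>1$, that $(C_i,A_i)$ is detectable and that $(A_i,Q_i^{1/2})$ is stabilizable. Sensor $i$ runs a steady-state Kalman filter with error covariance $\hat P^{(i)}$ and transmits its estimate at every time.

Let $\tau^{(i)}_k$, the *age*, be the time since the last delivery on channel $i$, with $\tau^{(i)}_0=0$. The trace of the remote error covariance is $c_i(\tau_k^{(i)})$, where
$$c_i(n)=\mathrm{Tr}\,h_i^n(\hat P^{(i)}),\qquad h_i(X)=A_iXA_i^\top+Q_i .$$
Since $h_i$ is monotone and $h_i(\hat P^{(i)})\succeq\hat P^{(i)}$, the increments $d_i(n)=c_i(n)-c_i(n-1)$ are nonnegative.

### 2.2 Attack Model

Let $1\le N<M$. At time $k\ge1$ the attacker, who has observed all earlier deliveries, chooses a possibly random action $\eta_k$ in
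$$\Omega=\Big\{\eta\in\{0,1\}^M:\sum_i\eta_{[i]}\le N\Big\}.$$
Given the past and the action, packets arrive independently. The arrival probability on channel $i$ is $\underline\epsilon_i$ under attack and $\epsilon_i$ otherwise, with $0<\underline\epsilon_i<\epsilon_i\le1$. Write
$$p_i=1-\underline\epsilon_i,\qquad q_i=1-\epsilon_i,\qquad \delta_i=p_i-q_i,\qquad r_i=\underline\epsilon_i/\epsilon_i .$$
As in [1], we assume $p_i|A_i|^2<1$, so that $\sum_n d_i(n)p_i^n<\infty$. The reward of a policy $\pi$ is
$$\mathbf R(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbf E\sum_{k=1}^T\sum_{i=1}^M c_i(\tau^{(i)}_k).$$
Let $\mathbf R^*=\sup_\pi\mathbf R(\pi)$, and let $\mathbf R_0$ be the reward when no channel is ever attacked. We call $\mathbf R(\pi)-\mathbf R_0$ the *gain* of $\pi$.

## 3 Main Results

We first put Whittle's relaxation in closed form. We then construct the policy, state its guarantees, and examine their sharpness.

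### 3.1 Relaxed Problem

For $j\in\mathbb N$ and $u\in[0,1]$, define
$$b_i(j)=r_i+(1-r_i)q_i^j,\qquad w_i(j)=\delta_i\sum_{n>j}d_i(n)p_i^{\,n-1-j},$$
$$G_i(u)=\sum_{j\ge0}w_i(j)\min\{q_i^j,\;b_i(j)u\}.\tag{1}$$
The series converges uniformly, because $\sum_jw_i(j)q_i^j=\sum_nd_i(n)(p_i^n-q_i^n)$. Thus $G_i$ is continuous, concave and nondecreasing, with $G_i(0)=0$. Put
$$\bar G=\max\Big\{\sum_iG_i(u_i):u\in[0,1]^M,\ \sum_iu_i\le N\Big\},\qquad \bar{\mathbf R}=\mathbf R_0+\bar G.\tag{2}$$

**Lemma 1.** *We have $\mathbf R^*\le\bar{\mathbf R}$. If $q_i>0$, the rule that attacks system $i$ exactly at the ages $\ge m$ has attack frequency $u_{i,m}=q_i^m/b_i(m)$ and gain $G_i(u_{i,m})$.*

The function $G_i$ is linear between consecutive points $u_{i,m}$, and linear on $[0,1]$ if $q_i=0$. Hence $\bar{\mathbf R}$ is the value of Whittle's relaxation, in which the budget is imposed only on average.

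For $q_i>0$, the index of [1] is the subsidy at which the thresholds $m$ and $m+1$ are equally good. By Lemma 1 it is the slope of $G_i$ on $(u_{i,m+1},u_{i,m})$:
$$o_i(m)=\sum_{j\le m}w_i(j)b_i(j).\tag{3}$$
The index-based policy $\pi_{\rm d}$ attacks the $N$ systems whose current indices are largest.

### 3.2 Rank-based Policy

Let $\mu$ be a distribution on $\Omega$ whose support is downward closed, that is, closed under changing a $1$ to a $0$. Write $\eta^{i,a}$ for $\eta$ with its $i$-th entry set to $a$. On the support of $\mu$, define
$$Z_i(\eta)=\frac{\mu(\eta^{i,1})}{\mu(\eta^{i,0})},\qquad V_i(\eta)=\frac{Z_i(\eta)}{1+Z_i(\eta)}.$$
So $V_i$ is the probability that channel $i$ is attacked, given the actions on the other channels.

The policy $\pi_\mu$ stores the current action $\eta$ and a *rank* $W_i\in(0,1]$ for each unattacked channel. Initially $\eta\sim\mu$, and the ranks are independent and uniform. After each time step it processes the channels $i=1,\dots,M$ in turn, always using the current vector $\eta$.

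1. If channel $i$ was attacked and its packet was lost, keep attacking it and go to the next channel.
2. Otherwise put $y=\underline\epsilon_iZ_i(\eta)$. If the packet was lost, put $X=q_iW_i$. If it was delivered, draw $X$ uniformly from $(q_i,1+y]$.
3. If $X\le y$, set $\eta_{[i]}=1$. Otherwise set $\eta_{[i]}=0$ and $W_i=X-y$.

The resulting vector is the next action. If attacking channel $i$ would leave the support of $\mu$, then $y=0<X$ almost surely. Hence the policy is feasible.

**Theorem 1.** *Under $\pi_\mu$, every action $\eta_k$ has distribution $\mu$, and*
$$\mathbf R(\pi_\mu)-\mathbf R_0\ \ge\ \sum_{i=1}^M\mathbf E_\mu\,G_i(V_i).\tag{4}$$

The relaxation assigns the gain $\sum_iG_i(\mathbf E_\mu V_i)$ to the same attack frequencies. The cost of the hard budget is therefore bounded by a Jensen gap in a static problem. The proof does not use the form of $\Omega$, so Theorem 1 also applies to other downward-closed constraints.

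### 3.3 Uniform Performance Guarantees

Let $u$ be a maximizer in (2). Systems with $u_i=0$ are never attacked, and we omit them from the construction. Let $D=N-\sum_i\eta_{[i]}$ be the unused capacity. For $\kappa\in\{0,2\}$ and $\rho\in(0,1)$, take
$$\mu(\eta)\ \propto\ \binom{D+\kappa}{\kappa}\prod_iz_i^{\eta_{[i]}},\qquad\eta\in\Omega,\tag{5}$$
with weights $z_i>0$ such that $\mathbf E_\mu\eta=\rho u$. Denote the resulting policy by $\pi_{\kappa,\rho}$.

Such weights exist. Since $\rho u$ is interior to the convex hull of $\Omega$, the convex function
$$\lambda\mapsto\ln\sum_{\eta\in\Omega}\binom{D+\kappa}{\kappa}e^{\lambda^\top(\eta-\rho u)}$$
is coercive, and a minimizer gives $z_i=e^{\lambda_i}$. The function can be evaluated in $O(MN)$ operations by the recursion for elementary symmetric polynomials.

When $\eta_{[i]}=0$, (5) gives
$$Z_i=z_i\psi(D),\qquad \psi(0)=0,\qquad\psi(d)=\frac d{d+\kappa}\quad(d\ge1).\tag{6}$$
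Each time step of the policy therefore takes $O(M)$ operations. Define
$$\Lambda(N,\bar r)=\bar r\ln\Big(1+\frac1{\sqrt{\bar rN}}\Big).$$

**Theorem 2.** *Let $\bar r,\bar\varepsilon\in(0,1]$ satisfy $r_i\le\bar r$ and $\underline\epsilon_i\le\bar\varepsilon$ for all $i$.*

*(a) For $\theta\ge1$ and $\rho=\theta(1-B(N,\theta N))$, the gain of $\pi_{0,\rho}$ is at least $\rho\,\theta^{-\bar r}\bar G$. For a suitable $\theta$, it is at least $(1-\Delta)\bar G$ with*
$$\Delta=\min\Big\{\frac12,\ \frac{0.8}{\sqrt N},\ 2\sqrt{\frac{\bar r}N},\ 3\Lambda(N,\bar r)\Big\}.$$

*(b) For a suitable $\rho$, the gain of $\pi_{2,\rho}$ is at least $(1-\Delta)\bar G$ with*
$$\Delta=6\sqrt{\frac{\bar\varepsilon}N}+8\Big(\frac{\bar r}{N^2}\Big)^{1/3}.$$

*In both cases the policy satisfies $1-\mathbf R(\pi)/\mathbf R^*\le1-\mathbf R(\pi)/\bar{\mathbf R}\le\Delta$.*

**Remark 1.** The choice $\bar r=1$ covers every instance. The relative loss thus tends to zero as $N\to\infty$, however $M$, the plants and the channels vary. Part (b) improves the order $N^{-1/2}$ whenever $\bar\varepsilon\to0$, with no nondegeneracy assumption. The proof uses only that $c_i$ is nonnegative and nondecreasing with $\sum_nd_i(n)p_i^n<\infty$, so weighted errors are covered as well.

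### 3.4 Sharpness and the Index-based Policy

Let $\Gamma(N,\bar r)$ be the supremum of $1-\mathbf R^*/\bar{\mathbf R}$ over all $M>N$ and all instances with $\max_ir_i\le\bar r$. Define $\Gamma'(N,\bar\varepsilon)$ in the same way under the restriction $\max_i\underline\epsilon_i\le\bar\varepsilon$.

**Theorem 3.** *The following statements hold, and the lower bounds need only scalar plants.*

*(a) $\frac14\Lambda(N,\bar r)\le\Gamma(N,\bar r)\le3\Lambda(N,\bar r)$ for all $N\ge1$ and $\bar r\in(0,1]$.*

*(b) $\Gamma(N,\bar r)=(1+o(1))\,\bar r\ln\frac1{\bar rN}$ as $\bar rN\to0$.*

*(c) $\frac14\sqrt{\bar\varepsilon/N}\le\Gamma'(N,\bar\varepsilon)\le14\sqrt{\bar\varepsilon/N}$ for $N^{-1/3}\le\bar\varepsilon\le1$.*

*(d) $\Gamma(1,1)=1/2$.*

Measured against the relaxation, no policy can therefore improve the order of Theorem 2(a). These are lower bounds on the distance between $\mathbf R^*$ and $\bar{\mathbf R}$. They do not limit how closely an algorithm can approach $\mathbf R^*$.

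The last result explains why the policy had to be changed.

**Theorem 4.** *Let $1\le N<M$, $\bar r\in(0,1]$ and $\zeta>0$. There is an instance with two types of scalar systems, all with $\epsilon_i=1/2$ and $r_i\le\bar r$, such that $\mathbf R(\pi_{\rm d})\le\zeta$ and $\mathbf R^*\ge1$.*

**Remark 2.** Theorem 3 of [1] is thus false unless the dependence of the systems on $M$ is restricted. Theorem 4 says nothing against asymptotic optimality of $\pi_{\rm d}$ for a fixed finite list of system types.

## 4 Numerical Examples

**Example 1.** Table 1 gives lower bounds on the fraction $\rho\theta^{-\bar r}$ in Theorem 2(a). They are evaluations of the formula, not simulations, and they hold for every $M$ and all plants allowed in Section 2. For instance, a single jammer that cuts delivery probabilities by a factor of $100$ secures at least $94\%$ of the optimal gain.

*Table 1. Guaranteed fraction of the optimal gain, with $\theta$ in parentheses.*

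| | $\bar r=1$ | $\bar r=0.1$ | $\bar r=0.01$ |
|---|---|---|---|
| $N=1$ | 0.50 (1) | 0.72 (9) | 0.94 (99) |
| $N=10$ | 0.78 (1) | 0.85 (3) | 0.96 (11) |
| $N=100$ | 0.92 (1) | 0.94 (1.4) | 0.98 (3) |

## 5 Conclusion

The rank-based policy is asymptotically optimal uniformly over the instances of the attack allocation problem, and the index-based policy is not. In terms of $N$ and $\bar r$, the guarantee has the same order as the worst-case gap of Whittle's relaxation. The order of $\Gamma'(N,\bar\varepsilon)$ for $\bar\varepsilon<N^{-1/3}$ and the exact value of $\Gamma(N,1)$ for $N\ge2$ remain open.

## Appendix A. Proofs of Lemma 1 and Theorem 1

In all the appendices, the subscript $i$ is dropped when only one system is considered.

**Proof of Lemma 1.** Fix a policy. By a diagonal argument, choose horizons along which the limit inferior defining $\mathbf R(\pi)$ is attained and, for every system and every $j$, the time averages of
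$$\Pr(\tau_{k-1}\ge j)\quad\text{and}\quad\Pr(\tau_{k-1}\ge j,\ \text{no attack at time }k)$$
converge. Call the limits $F(j)$ and $O(j)$. Since $\Pr(\tau_k\ge j)\le p^j$, dominated convergence shows that the system contributes
$$J=c(0)+\sum_{n\ge1}d(n)F(n)\tag{7}$$
to $\mathbf R(\pi)$. The transition probabilities give
$$F(0)=1,\qquad F(j+1)=pF(j)-\delta O(j).\tag{8}$$
Using $p^n-q^n=\delta\sum_{j<n}p^{n-1-j}q^j$, we get
$$F(n)-q^n=\delta\sum_{j<n}p^{n-1-j}\big(q^j-O(j)\big).$$
Without attacks $F(n)=q^n$. The gain of the system is therefore
$$\sum_{j\ge0}w(j)\big(q^j-O(j)\big).\tag{9}$$

The sequence $U(j)=F(j)-O(j)$ is nonincreasing, and $u=U(0)$ is the attack frequency. By (8),
$$O(j+1)=qO(j)+pU(j)-U(j+1)\ge qO(j)-\underline\epsilon u .$$
Starting from $O(0)=1-u$, induction gives $O(j)\ge q^j-b(j)u$. Also $O(j)\ge0$, so (9) is at most $G(u)$. The attack frequencies sum to at most $N$, which proves $\mathbf R^*\le\bar{\mathbf R}$.

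For the threshold $m$, we have $U(j)=u$ for $j\le m$. Hence $O(j)=q^j-b(j)u$ for $j\le m$, while $O(j)=0$ for $j\ge m$. It follows that $u=q^m/b(m)$ and that $O(j)=(q^j-b(j)u)^+$ for all $j$. So the gain equals $G(u)$. ∎

**Proof of Theorem 1.** *Invariance.* Let $\bar\mu$ be the initial law of the action and the ranks. We show that the update of channel $i$ preserves $\bar\mu$, even conditionally on the stored states of all other channels.

Under this conditioning, the law of the stored state of channel $i$ is proportional to Lebesgue measure on the ranks $(0,1]$ plus an atom of mass $Z$ at "attacked". Given its own action, the packet outcome of channel $i$ is independent of the earlier updates. The mass moves as follows.

- Mass $pZ$ stays attacked in step 1.
- Unattacked losses have mass $q$ and give $X$ density $1$ on $(0,q]$.
- Deliveries have mass $\epsilon+\underline\epsilon Z=1+y-q$ and give $X$ density $1$ on $(q,1+y]$.

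After step 3 the atom has mass $pZ+y=Z$, and the ranks again have density $1$ on $(0,1]$. This proves invariance.

*Ages.* Let $x=\mu(\eta_{[i]}=1)<1$, and let $\mathbf E_0$ denote expectation under $\mu$ conditioned on $\eta_{[i]}=0$. For every function $\phi$,
$$(1-x)\,\mathbf E_0\phi(Z)=\mathbf E_\mu\frac{\phi(Z)}{1+Z}.\tag{10}$$

Fix $k>j\ge1$, and consider the event that $\tau_{k-1}\ge j$ and channel $i$ is unattacked at time $k$. An attack stops only after a delivery. So this event occurs exactly when the channel is unattacked at time $k-j$, loses the packets of times $k-j,\dots,k-1$, and is not switched to "attacked" in the $j$ corresponding updates.

Condition on the channel being unattacked at time $k-j$. Its rank $W$ at that time is uniform and independent of the other stored states. From then on, run an auxiliary process in which $\eta_{[i]}$ is held at $0$ and the other channels use their actual random inputs. It agrees with the actual process on the other channels until channel $i$ is switched.

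Let $Z^{(1)},\dots,Z^{(j)}$ be the values of $Z$ in the auxiliary process at the turns of channel $i$. They are independent of $W$ and of the random inputs of channel $i$. Each update of another channel preserves $\bar\mu(\cdot\mid\eta_{[i]}=0)$, so each $Z^{(l)}$ has the law of $Z$ under $\mathbf E_0$.

During a run of losses the rank follows $W\mapsto qW-\underline\epsilon Z^{(l)}$, and a switch occurs when the result is nonpositive. A nonpositive value stays nonpositive under this recursion. If $q>0$, the probability of the event is therefore exactly
$$(1-x)\,q^j\Pr\Big(q^jW>\underline\epsilon\sum_{l=1}^jq^{j-l}Z^{(l)}\Big)=(1-x)\,\mathbf E\Big(q^j-\underline\epsilon\sum_{l=1}^jq^{j-l}Z^{(l)}\Big)^+.$$
If $q=0$, the probability and the right side both vanish.

The weights $\underline\epsilon q^{j-l}$ sum to $r(1-q^j)$. By convexity and (10), the probability is at most
$$(1-x)\,\mathbf E_0\big(q^j-r(1-q^j)Z\big)^+=\mathbf E_\mu\big(q^j-b(j)V\big)^+.$$
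Thus $O(j)\le\mathbf E_\mu(q^j-b(j)V)^+$ for $j\ge1$. For $j=0$ both sides equal $1-x$. Substituting in (9) gives (4). ∎

## Appendix B. Proof of Theorem 2

We need one lemma on the shape of $G$ and one on the distribution (5). For $z\ge0$ put
$$K(z)=(1+z)\,G\Big(\frac z{1+z}\Big)=\sum_{j\ge0}w(j)\Big[q^jz+\min\{q^j,\ r(1-q^j)z\}\Big].$$
The function $K$ is concave and nondecreasing, with $K(0)=0$. Let $K'$ be its right derivative. By (10),
$$\mathbf E_\mu G(V)=(1-x)\,\mathbf E_0K(Z),\qquad \mathbf E_0Z=\frac x{1-x}.\tag{11}$$

**Lemma 2.** *Let $z>0$ and $t\ge1$.*

*(i) $zK'(z)\ge(1-r)K(z)$. Consequently $K(tz)\ge t^{1-r}K(z)$.*

*(ii) $K'(tz)\ge p\,t^{-r}K'(z)$.*

*(iii) If $S\ge0$ is a bounded random variable with mean $1$, then*
$$\mathbf EK(zS)\ge K(z)\big(1-2\underline\epsilon\,\mathbf E|S-1|-4r\,\mathbf E(S-1)^2\big).$$

**Proof.** If $q=0$, then $K$ is linear and the claims are trivial. Let $q>0$. Put $\xi_j=q^j/(r(1-q^j))$ for $j\ge1$, and $\xi_0=\infty$. On $[\xi_{m+1},\xi_m)$,
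$$K(z)=s_mz+\sum_{j>m}w(j)q^j,\qquad s_m=\sum_{j\ge0}w(j)q^j+r\sum_{j\le m}w(j)(1-q^j).$$
Since $\epsilon b(j)=\underline\epsilon+\delta q^j$,
$$\sum_{j\le m}p^{m-j}b(j)=\frac{1-q^{m+1}}\epsilon.\tag{12}$$
The definition of $w$ gives $w(j)\ge pw(j+1)$. Hence
$$s_m\ge\sum_{j\le m}w(j)b(j)\ge w(m)\,\frac{1-q^{m+1}}\epsilon.\tag{13}$$

(i) Let $z\in[\xi_{m+1},\xi_m)$. Use $w(j)\le p^{m-j}w(m)$ for $j>m$, then $z\ge\xi_{m+1}$, and then (13):
$$(1-r)\sum_{j>m}w(j)q^j\le\frac{w(m)q^{m+1}}\epsilon\le rz\,w(m)\frac{1-q^{m+1}}\epsilon\le rzs_m .$$
This is the first claim. It makes $K(z)z^{r-1}$ nondecreasing, which is the second.

(ii) By (13), $s_m-s_{m-1}=rw(m)(1-q^m)\le\underline\epsilon s_m$. So at each breakpoint the slope retains at least the fraction $p$ of its value. Consecutive breakpoints differ by a factor of at least $1/q$. If $(z,tz]$ contains $n\ge1$ of them, then $q^{n-1}\ge1/t$. Since $p=1-r\epsilon\ge q^r$, we get $p^n\ge pt^{-r}$.

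(iii) For $a\ge0$ let
$$\mathcal E(a)=K(z)+zK'(z)(a-1)-K(az)=\int_1^az\big(K'(z)-K'(vz)\big)\,dv .$$
Concavity gives $vzK'(vz)\le K(vz)$ for all $v>0$. We distinguish three cases.

*Case $a\ge1$.* By (ii),
$$\mathcal E(a)\le K(z)\int_1^a(1-pv^{-r})\,dv\le K(z)\big[\underline\epsilon(a-1)+\tfrac r2(a-1)^2\big].$$

*Case $1/2\le a\le1$.* For $v\in[a,1]$ we have $zK'(vz)\le2K(z)$ and $1-pv^r\le\underline\epsilon+2r(1-v)$. By (ii),
$$\mathcal E(a)\le2K(z)\big[\underline\epsilon(1-a)+r(1-a)^2\big].$$

*Case $a<1/2$.* By concavity and (i),
$$\mathcal E(a)\le\mathcal E(0)\le rK(z)\le4r(1-a)^2K(z).$$

In every case $\mathcal E(a)\le K(z)[2\underline\epsilon|a-1|+4r(a-1)^2]$. Put $a=S$ and take expectations. ∎

The next lemma is an instance of the relative log-concavity comparison of Whitt [12].

**Lemma 3.** *Let $f$ be the law of $D$ under (5), conditioned on $\eta_{[i]}=0$. Let $g$ be a probability mass function with mean $N(1-\rho)$, of the form*
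$$g(d)\propto\frac{a^{N-d}}{(N-d)!}\ \ (0\le d\le N)\quad\text{if }\kappa=0,\qquad g(d)\propto\binom{d+2}2\alpha^d\ \ (d\in\mathbb N)\quad\text{if }\kappa=2 .$$
*Then $\mathbf E_f\phi\le\mathbf E_g\phi$ for every bounded, convex, nonincreasing $\phi$ on $\mathbb N$.*

**Proof.** Let $e_n$ be the elementary symmetric polynomials of the weights $z_l$, $l\ne i$, with $e_n=0$ for $n<0$. Then $f(d)\propto\binom{d+\kappa}\kappa e_{N-d}$. By Newton's inequalities, $n!\,e_n$ is log-concave without internal zeros, and hence so is $e_n$.

Given $D=d$, the odds that $\eta_{[i]}=1$ are $z_ie_{N-d-1}/e_{N-d}$, which is nonincreasing in $d$. Conditioning on $\eta_{[i]}=0$ therefore does not decrease the mean of $D$. So $f$ has mean at least $\mathbf E_\mu D\ge N(1-\rho)$.

For both values of $\kappa$ the ratio $f/g$ is log-concave. Unless $f=g$, the set $\{f>g\}$ is thus an interval $\{d_1,\dots,d_2\}$. Let $L$ be the affine function that agrees with $\phi$ at $d_1$ and $d_2+1$. By convexity, $\phi\le L$ on that interval and $\phi\ge L$ elsewhere. Hence
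$$\sum_d(f(d)-g(d))\phi(d)\le\sum_d(f(d)-g(d))L(d)\le0,$$
where the last step uses that $L$ is nonincreasing and that the mean of $f$ is at least that of $g$. ∎

We can now prove Theorem 2. By Theorem 1 it suffices to compare $\mathbf E_\mu G(V)$ with $G(u)$ for each system, where $x=\rho u$.

*Part (a).* Apply Lemma 3 with $a=\theta N$. This $g$ has $g(0)=B(N,\theta N)$ and mean $N-\theta N(1-g(0))=N(1-\rho)$. In particular $\rho\in(0,1)$. Taking $\phi=\mathbf 1_{\{0\}}$ gives
$$f(0)\le B(N,\theta N).\tag{14}$$
By (6) and (11), $z(1-f(0))=x/(1-x)$. Therefore $\mathbf E_\mu G(V)=xK(z)/z$, and (14) yields
$$z\le\frac{\theta u}{1-\rho u}.\tag{15}$$

If $u<1$, put $z^*=u/(1-u)$, so that $z\le\theta z^*$. Concavity and Lemma 2(i) give
$$\frac{K(z)}z\ge\frac{K(\theta z^*)}{\theta z^*}\ge\theta^{-r}\frac{K(z^*)}{z^*}=\theta^{-r}\frac{G(u)}u .$$
If $u=1$, concavity of $G$ gives $K(z)/z\ge G(1)$ directly. In both cases $\mathbf E_\mu G(V)\ge\rho\theta^{-\bar r}G(u)$.

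It remains to choose $\theta$. For $\theta=1$ the loss is $B(N,N)$. This is at most $1/2$, because $g(1)=g(0)$. Moreover,
$$\frac1{B(N,N)}=\int_0^\infty e^{-v}\Big(1+\frac vN\Big)^Ndv\ge\int_0^\infty e^{-v^2/(2N)}dv\ge\frac{\sqrt N}{0.8}.$$
For $\theta=1+t$ with $t>0$, we have $g(d+1)\le g(d)/\theta$, so the mean of $g$ is at most $1/t$. Thus
$$1-\rho\theta^{-\bar r}\le\bar r\ln(1+t)+\frac1{Nt}.\tag{16}$$
Let $s=1/\sqrt{\bar rN}$. The choice $t=s$ bounds (16) by $2\sqrt{\bar r/N}$. The choice $t=s(1+s)$ bounds it by
$$2\bar r\ln(1+s)+\frac{\bar rs}{1+s}\le3\Lambda(N,\bar r).$$

*Part (b).* Let $\ell=3\sqrt{\bar\varepsilon N}+5(\bar rN)^{1/3}$. If $\ell\ge N$, then $\Delta\ge1$ and any $\rho$ will do. Otherwise take $\rho=1-\ell/N$ and
$$g(d)=\binom{d+2}2(1-\alpha)^3\alpha^d,\qquad\alpha=\frac\ell{\ell+3},$$
which has mean $\ell$. Both $1-\psi(d)=2/(d+2)$ and its square are convex and decreasing. Lemma 3 gives
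$$\mathbf E_f\psi\ge\mathbf E_g\psi=\alpha,\qquad \mathbf E_f(1-\psi)^2\le\mathbf E_g(1-\psi)^2\le2(1-\alpha)^2 .$$
So $S=\psi(D)/\mathbf E_f\psi$ has mean $1$ under $f$, and variance at most $2(1-\alpha)^2/\alpha^2=18/\ell^2$.

Apply Lemma 2(iii) at the point $x/(1-x)$. By (11) and $\rho G(u)\le G(x)\le G(u)$,
$$\mathbf E_\mu G(V)\ge\Big(1-\frac\ell N-\frac{9\bar\varepsilon}\ell-\frac{72\bar r}{\ell^2}\Big)G(u).$$
Our choice of $\ell$ gives the stated $\Delta$.

The last assertion of the theorem follows from $\mathbf R_0\ge0$ and Lemma 1. ∎

## Appendix C. Proof of Theorem 3

The upper bounds in (a), (c) and (d) follow from Theorem 2. The upper bound in (b) follows from (16) with $t=1/(\bar rN)$. We prove the lower bounds.

*Scalar plants.* Given a channel and $\beta\in(p,1)$, take $A=\sqrt{\beta/p}$, $C=1$ and $Q=R>0$. Then $d(n)=d(1)A^{2(n-1)}$ and $c(0)\le R\le d(1)$. By scaling $Q=R$, we can arrange that
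$$d(n)p^n=\sigma(1-\beta)\beta^{n-1}$$
for any prescribed *size* $\sigma>0$. By (8), $F(n)/p^n$ is nonincreasing and at most $1$. Hence, under every policy and for every $n\in\mathbb N$, (7) gives
$$J\le\sigma\Big[(1-\beta)\Big(n+\frac1p\Big)+\frac{F(n)}{p^n}\Big].\tag{17}$$
The threshold $m$, with frequency $u_m=q^m/b(m)$, has $F(n)=u_mp^{n-m}$ for $n\ge m$. For this rule,
$$J\ge\sigma u_mp^{-m}.\tag{18}$$

*Identical systems.* Fix $r\in(0,1)$. Take $M$ identical systems of size $1$ with $p=1-r(1-q)$, and suppose that $u_m=N/M$ for some $m$. By Lemma 1 and (18), $\bar{\mathbf R}\ge Np^{-m}$.

Define a Markov chain by $Y_0=M$ and
$$Y_{n+1}\sim\mathrm{Bin}(\min\{Y_n,N\},p)+\mathrm{Bin}((Y_n-N)^+,q),$$
with independent summands. This kernel is stochastically increasing, and at most $N$ channels are attacked at a time. By induction, under any policy the number of channels that lose all packets in a given window of length $n$ is stochastically at most $Y_n$. Thus $\sum_iF_i(n)\le\mathbf EY_n$. By (17), for every $n$,
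$$\limsup_{\beta\uparrow1}\frac{\mathbf R^*}{\bar{\mathbf R}}\le\frac{p^{m-n}\,\mathbf EY_n}N,\qquad\text{where}\quad \mathbf EY_{n+1}=p\,\mathbf EY_n-\delta\,\mathbf E(Y_n-N)^+.\tag{19}$$

*First family.* Take $m=1$ and $q=Nr/(M-N+Nr)$. Then $u_1=N/M$ and $\mathbf EY_1=N$. With $n=2$, (19) gives
$$\Gamma(N,r)\ge\frac{\delta}{pN}\,\mathbf E(Y_1-N)^+.$$
Let $M\to\infty$. Then $\delta/p\to1$, and $Y_1-N$ converges in law to a variable $\Xi$, which is a Poisson variable of mean $Nr$ minus an independent $\mathrm{Bin}(N,r)$ variable.

The variable $\Xi$ has mean $0$, variance $v=Nr(2-r)\ge Nr$, and fourth cumulant at most $v$. So $\mathbf E\Xi^4\le3v^2+v$. Hölder's inequality gives
$$2\,\mathbf E\Xi^+=\mathbf E|\Xi|\ge\frac{v^{3/2}}{(\mathbf E\Xi^4)^{1/2}}\ge\frac v{\sqrt{3v+1}}.$$
The last expression increases with $v$. By Fatou's lemma,
$$\Gamma(N,r)\ge\frac r{2\sqrt{3Nr+1}}.\tag{20}$$

*Second family.* Take $M=N+1$ and $q^m=Nr/(1+Nr)$, so that $u_m=N/M$. Now $\mathbf E(Y_n-N)^+=(p^Nq)^n$, and therefore
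$$\lim_{n\to\infty}p^{-n}\mathbf EY_n=N+1-\frac\delta{p(1-p^{N-1}q)}.$$
Let $m\to\infty$, so that $q\to1$. The right side tends to
$$N+1-\frac{1-r}{1+(N-1)r}\le N(1+r).$$
Also $p^m\to(1+s^2)^{-r}$, where $s=1/\sqrt{rN}$. From (19) and $1+r\le e^r$ we obtain
$$\Gamma(N,r)\ge1-e^{-\nu},\qquad\nu=r\big(\ln(1+s^2)-1\big).\tag{21}$$
Letting $r\uparrow1$ extends (20) and (21) to $r=1$.

*Parts (a)–(c).* If $s\le4$, then $3+s^2\le4(1+s)$, and (20) gives
$$\Gamma(N,r)\ge\frac{rs}{2\sqrt{3+s^2}}\ge\frac{rs}{4\sqrt{1+s}}\ge\frac r4\ln(1+s).$$
If $s\ge4$, then $1+s^2\ge e(1+s)$, so $\nu\ge r\ln(1+s)$. Since $r\le s^{-2}$, we also have $\nu\le1$, and (21) gives $\Gamma(N,r)\ge\nu/2$. This proves (a).

As $s\to\infty$ we have $\nu\to0$ and $\nu\sim r\ln s^2$, so (21) proves (b).

Since $\underline\epsilon_i\le r_i$, we have $\Gamma'(N,\bar\varepsilon)\ge\Gamma(N,\bar\varepsilon)$. In the range of (c), $N\bar\varepsilon\ge1$, and (20) gives the lower bound.

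*Part (d).* Take $N=1$ and two systems of size $1$, with $p_1=1/2$ and $q_2=0$. Then $G_2(u)=u$, so by (18)
$$\bar{\mathbf R}\ge2^mu_{1,m}+1-u_{1,m}.$$
As $q_1\uparrow1/2$, $u_{1,m}\to2^{-m}$. Fix $m$ and then $q_1$ so that this lower bound is as close to $2$ as desired. It does not depend on $\beta_1$, $\beta_2$ or $p_2$.

Fix integers $n,L\ge1$ and any policy. Split the event $\tau^{(1)}_k\ge n$ into three parts.

- The part with $\tau^{(2)}_{k-n}<L$ has long-run frequency at most $(1-F_2(L))2^{-n}$.
- The part in which system 1 is unattacked at all times $k-n+1,\dots,k$ has frequency at most $q_1^n$.
- In the remaining part, system 2 is left unattacked at one of these times and so receives a packet. A run of at least $L$ losses on channel 2 then ends in the window. At most $T/L$ such runs end by time $T$, and each is counted for at most $n$ values of $k$. This part has frequency at most $n/L$.

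Apply (17) to system 1 with $n$ and to system 2 with $L$. Using $F_2(L)\le1$ and $1-\beta_2\le1-p_2$, we get
$$\mathbf R^*\le p_2^{-L}+(2q_1)^n+\frac{n2^n}L+(1-\beta_1)(n+2)+(1-p_2)\Big(L+\frac1{p_2}\Big).$$
Choose $n$ large, then $L$ large, and then $\beta_1$ and $p_2$ close to $1$. The right side comes arbitrarily close to $1$, so $\Gamma(1,1)\ge1/2$. ∎

## Appendix D. Proof of Theorem 4

We use the scalar plants of Appendix C. For them $w(j)=\sigma\delta\beta^jp^{-j-1}$. By (3) and (12),
$$o(m)\le\sigma p^{-m-1}.\tag{22}$$
Also $o(m)$ increases to infinity, because $\beta>p$ and $b(j)\ge r$.

Let all $\epsilon_i=1/2$. The first $N$ systems are identical *decoys*, with $\underline\epsilon=\bar r/4$, size $\zeta/(6N)$ and any fixed admissible $\beta$. By (17) with $n=0$, they contribute at most $\zeta/2$ in total. Choose $L\ge1$ such that a decoy has index greater than $2$ at all ages $\ge L$.

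The other $M-N$ systems are identical *targets*, with size $1$, $\underline\epsilon=\varepsilon\le\bar r/4$ and any $\beta\in(1-\varepsilon,1)$. Attacking one target permanently shows that $\mathbf R^*\ge1$.

Let $H$ be the largest integer with $(1-\varepsilon)^{-H-1}\le2$. Then $\varepsilon H\to\ln2$ as $\varepsilon\to0$. By (22), a target has index at most $2$ at all ages $\le H$.

Consider a block of $L+1$ time steps under $\pi_{\rm d}$, and a target whose age at the start of the block is at most $H-L$. Whatever the past, all decoys lose the first $L$ packets of the block with probability at least $2^{-NL}$. In that case the decoys take the whole budget at the last step. The target therefore receives a packet during the block with probability at least $\chi=2^{-NL-1}$.

Put $a_l=(1-\chi)^{\lfloor l/(L+1)\rfloor}$, a summable sequence that does not depend on $\varepsilon$. Dividing the time after a delivery into blocks gives, for a target,
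$$\Pr(\tau_k=l)\le a_l\quad(l\le H),\qquad\Pr(\tau_k=l)\le a_H(1-\varepsilon)^{l-H}\quad(l>H).$$
Hence $F(n)\le\sum_{l\ge n}a_l+a_H/\varepsilon$.

As $\varepsilon\to0$, we have $a_H/\varepsilon\to0$ and $1-\beta\to0$. By (17), the contribution of a target satisfies
$$\limsup_{\varepsilon\to0}J\le\sum_{l\ge n}a_l\quad\text{for every }n,$$
so $J\to0$. For small $\varepsilon$ the targets contribute at most $\zeta/2$ in total, and $\mathbf R(\pi_{\rm d})\le\zeta$. The argument holds for every tie-breaking rule. ∎
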